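# Recursive Resilient State Recovery using Signed Weights from a Weak Support Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** To withstand attacks on $k$ sensors, a state estimator normally needs the plant to stay detectable after $2k$ sensors are removed, and the decoding problem is NP-hard. We show how to use an imperfect attack detector in a recursive filter that has the cost of a Kalman filter and gives suspected readings negative weight. The noise has a known bound, and the attacker may move at every step and react to all earlier alarms. The detector's error probabilities, conditioned on the past and on the current readings, lie in known ranges. The filter's error ellipsoid is valid in mean square even when every sensor is attacked. Its error is bounded in mean square whenever an explicit rate, determined by the detector, the attack budget and the remaining redundancy, exceeds the topological entropy of the plant. In particular, if no eigenvalue lies outside the unit circle and the miss probability is known exactly, any detector better than chance lets the filter tolerate as many attacked sensors as a perfect detector would. For plants with one non-decaying mode and budgets averaged over long windows, no estimator with the same guarantees can improve the rate condition. For orthogonal dynamics and a known miss probability, we also bound the error explicitly in terms of the detector's advantage over chance.

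## 1. Notation and Preliminaries

Bold lower-case letters denote vectors. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\mathbf x\|_0$ counts nonzero entries, and $\preceq$ is the semidefinite order. The rows of $H$ indexed by $\mathcal T$ form $H_{\mathcal T}$. For $A\in\mathbb R^{n\times n}$, let $\mathcal U$ be the invariant subspace belonging to the eigenvalues of modulus at least one. The topological entropy of $A$ is $h=\sum_j\max\{0,\log|\lambda_j(A)|\}$.

For probability laws, $\mathsf B(Q,Q')=\sum\sqrt{QQ'}$ is the Bhattacharyya coefficient and $\mathsf D(Q\|Q')$ is the relative entropy. Their standard properties are used freely (see, e.g., [20]). We also use three elementary facts.

1. For $P,Q\succ0$ and $s,t>0$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
(A\mathbf x+\mathbf w)^\top(APA^\top+Q)^{-1}(A\mathbf x+\mathbf w)&\le\mathbf x^\top P^{-1}\mathbf x+\mathbf w^\top Q^{-1}\mathbf w,\\
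\frac{(\mathbf x+\mathbf w)(\mathbf x+\mathbf w)^\top}{s+t}&\preceq\frac{\mathbf x\mathbf x^\top}{s}+\frac{\mathbf w\mathbf w^\top}{t}.
\end{aligned}\tag{1}
$$

2. Put $\Lambda_\pi(\eta)=\log(1-\pi+\pi e^\eta)$ for $\pi\in[0,1]$. By Jensen's inequality and Hoeffding's lemma,
$$\pi\eta\le\Lambda_\pi(\eta)\le\pi\eta+\eta^2/8.\tag{2}$$

3. Let $W_t\ge0$ and $f_t>0$ be adapted to a filtration $(\mathcal G_t)$, with $\mathbb E[W_{t+1}\mid\mathcal G_t]\le f_tW_t$. Then $W_t/\prod_{t'<t}f_{t'}$ is a supermartingale. Hence, for any $\mathcal G_0$-measurable $F$,
$$\prod_{t<N}f_t\le F\ \text{ on every path}\quad\Longrightarrow\quad\mathbb E[W_N\mid\mathcal G_0]\le FW_0.\tag{3}$$

## 2. Introduction

An attacker who controls $k$ sensors can make them imitate a false trajectory. An estimator that sees only the readings therefore needs enough redundancy to lose $2k$ sensors [2, 3, 4]. Even then, reconstructing the state is NP-hard [5]. General-purpose estimators search over subsets of sensors [4, 6], while cheaper ones, such as $\ell_1$ decoders [2] and saturated observers [7], need further conditions on the plant. Set-based methods can enclose the state under moving attacks on most sensors [8], but they cannot tell a true trajectory from an imitation.

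Information from outside the readings can remove this ambiguity. Zheng, Anubi and Dixon [1] take an estimated attack support from a detector and lower the weights of the suspected readings in a moving-horizon $\ell_1$ decoder. Their error bound improves when the precision exceeds one half. It assumes a restricted isometry condition and attacks on fewer than a third of the sensors, so recovery under a majority attack is shown only in simulation. They ask for a recursive algorithm, and for the number of sensors that a given detector requires. Related work prunes the prior [9] or applies Bayesian inference to the alarms [10].

If the attacked set is fixed, averaging noisy alarms over time reveals it. The difficulty comes from an attacker who moves, so that each reading is judged only once. With a weak detector and a large attack, most of the readings that pass are then false.

**Contributions**: We construct a recursive least-squares filter in which suspected readings receive negative weight. Attacked readings then do not raise the cost of the true state on average, however numerous or large they are. We work with bounded noise and a stochastic prior that includes the Bernoulli model simulated in [1].

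- The filter's error ellipsoid is valid in mean square with no limit on the number of attacked sensors (Theorem 5.3).
- The error is bounded in mean square when a rate $\Gamma$ exceeds the entropy that the plant produces in one window (Theorem 5.5 and Corollary 5.6). The sensor matrix enters this condition only through a count of nonzero entries.
- If $h=0$ and the miss probability is known exactly, the $2k$ condition becomes a $k$ condition for every detector better than chance (Corollary 5.7). A perfect detector needs the same condition.
- The rate condition is sharp among estimators with the same guarantees when $\dim\mathcal U=1$ and the budget is averaged over long windows (Theorem 4.2).
- For orthogonal dynamics and a known miss probability, the error is $O(J^{-2})$, where $J$ is the detector's advantage over chance (Theorem 5.8). No estimator improves this order for a scalar integrator with an even number of identical sensors, at least half of them attacked (Theorem 4.4).

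We know of no earlier recursive filter that reaches the perfect-detector limit against moving, adaptive attacks.

Several ingredients are borrowed. Negative weights are used to cancel label noise in [11], and rescaling makes linear classifiers learnable under such noise in [12]. Our normalization resembles Tyler's scatter estimator [13], Shor's space dilation [14] and residual-weighted Kalman filtering [15]. Recursive ellipsoidal bounds are classical [16], confidence sets built from supermartingales are surveyed in [17], and comparing an information rate with $h$ follows the data-rate theorems [18].

Section 3 sets up the model, and Section 4 proves the impossibility results. Section 5 presents and analyzes the filter. Section 6 gives sensor counts, and Section 7 concludes.

## 3. Model Development and Resilience Properties

### 3.1 System Model

Consider
$$\mathbf x_{i+1}=A\mathbf x_i+\mathbf w_i,\qquad\mathbf y_i=C\mathbf x_i+\mathbf e_i,\qquad i\ge0,\tag{4}$$
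where $C\in\mathbb R^{m\times n}$ has rows $\mathbf c_j^\top$. At time $i$ the attacker controls a set $\mathcal T_i$ of sensors. The reading $(i,j)$ is *attacked* if $j\in\mathcal T_i$, and *safe* otherwise. For known $R>0$ and $\varepsilon\ge0$,
$$\|\mathbf x_0\|\le R,\qquad\|\mathbf w_i\|\le\varepsilon,\qquad|e_{i,j}|\le\varepsilon\ \text{ for safe }(i,j).\tag{5}$$
On attacked readings $e_{i,j}$ may take any value, including zero.

**Definition 3.1 (Support prior).** The detector outputs a flag $q_{i,j}=1$ if it passes a reading, and $q_{i,j}=0$ if it suspects it. Order the readings lexicographically. Let $\mathcal F_{i,j}$ be generated by the states, readings and supports up to time $i$, and by the flags preceding $(i,j)$. For known constants $0<\beta<p\le1$ and $0\le\Delta\le\beta$, we require
$$
\Pr(q_{i,j}=1\mid\mathcal F_{i,j})\in\begin{cases}[p,1]&\text{if }(i,j)\text{ is safe},\\ [\beta-\Delta,\beta]&\text{if }(i,j)\text{ is attacked}.\end{cases}\tag{6}
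$$
The *advantage* of the prior is $J=p-\beta$.

Independent flags that are correct with probability $p>1/2$, as in the simulations of [1], give $\beta=1-p$ and $\Delta=0$. Taking $\Delta=\beta$ assumes only upper bounds on the two error probabilities. Since (6) conditions on the readings, an imperfect detector must draw on some other source of evidence.

A *scenario* is any joint law satisfying (4)–(6). In particular, the supports, attack values and noise may depend on all earlier flags.

### 3.2 Margin and Rate

Divide time into consecutive windows of $T$ steps. Let $H$ have the rows $\mathbf c_j^\top A^t$ for $0\le t<T$ and $1\le j\le m$.

**Definition 3.2 (Budget and margin).** Let $\mathfrak F$ be a family of sets of rows of $H$. A scenario is *admissible* if the set of attacked readings in every window belongs to $\mathfrak F$. The family has *budget* $b$ and *margin* $g$ if
$$|\mathcal T|\le b\quad\text{and}\quad\|H_{\mathcal T^c}\mathbf z\|_0\ge g\qquad\text{for all }\mathcal T\in\mathfrak F,\ \mathbf z\in\mathcal U\setminus\{\mathbf 0\}.$$

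The main example is the *moving $k$-attack*, defined by $|\mathcal T_i|\le k$ for all $i$. It has $b=kT$.

**Definition 3.3 (Certified resilient estimator).** An estimator maps the readings and flags up to time $i$ to an estimate $\hat{\mathbf x}_i$, with error $\tilde{\mathbf x}_i=\hat{\mathbf x}_i-\mathbf x_i$. It is *certified resilient* if it also outputs $P_i\succ0$ such that
$$\sup_i\mathbb E\big[\tilde{\mathbf x}_i^\top P_i^{-1}\tilde{\mathbf x}_i\big]<\infty\quad\text{in every scenario},\tag{7}$$
$$\sup_i\mathbb E\big[\|\tilde{\mathbf x}_i\|^2+\det(I+P_i)\big]<\infty\quad\text{in every admissible scenario}.\tag{8}$$

Thus an attacker who exceeds the budget may enlarge the ellipsoid, but cannot invalidate it.

**Definition 3.4 (Rate of the prior).** Put
$$\Gamma_\eta=-\tfrac12\big[g\Lambda_p(-\eta)+b\Lambda_{\beta-\Delta}(-\eta)+(g+b)\Lambda_\beta(\eta)\big],\qquad\Gamma(g,b)=\sup_{\eta\ge0}\Gamma_\eta.\tag{9}$$

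**Lemma 3.5 (Positive rate and margin).** If $gJ>b\Delta$, then
$$\Gamma(g,b)\ge\frac{(gJ-b\Delta)^2}{2(g+b)}.\tag{10}$$
Moreover, the moving $k$-attack has margin $g\ge1$ for some $T$, provided that
$$\text{no nonzero }\mathbf z\in\mathcal U\text{ satisfies }\|CA^i\mathbf z\|_0\le k\text{ for all }i\ge0.\tag{11}$$

*Proof.* By (2), $2\Gamma_\eta\ge\eta(gJ-b\Delta)-(g+b)\eta^2/4$. Maximizing over $\eta$ gives (10).

The sets $\{\mathbf z\in\mathcal U:\|CA^i\mathbf z\|_0\le k\text{ for }i<T\}$ are finite unions of subspaces and decrease with $T$. By the Hilbert basis theorem they stabilize, and by (11) they stabilize at $\{\mathbf 0\}$. For such a $T$, each nonzero $\mathbf z\in\mathcal U$ excites more than $k$ sensors at some step of the window, and one of them is safe. ∎

Condition (11) is a form of detectability under data losses (cf. [19]).

## 4. Vulnerability Analysis

The results of this section place no restriction on the estimator's memory or computation. The first is the usual indistinguishability argument [2, 4], adapted to moving supports.

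**Theorem 4.1 (Perfect prior and no prior).** Let $\varepsilon>0$. If (11) fails, no estimator has bounded mean-square error under all moving $k$-attacks, even if it is told the supports. If (11) fails with $2k$ in place of $k$, the same holds for estimators that use only the readings.

*Proof.* Let $\mathbf z$ violate the condition. A left eigenvector of $A$ restricted to the cyclic subspace of $\mathbf z$ does not annihilate $\mathbf z$, so $\inf_i\|A^i\mathbf z\|>0$. Hence
$$\mathbf x_i=\varepsilon\Big(\sum_{t=1}^i\|A^t\mathbf z\|^{-1}\Big)A^i\mathbf z$$
is an unbounded trajectory that satisfies (5).

In the first case, the attacker takes the support of $CA^i\mathbf z$ and reports zeros, whether the state is $\mathbf x_i$ or $\mathbf 0$. In the second, split that support into two sets of size at most $k$. Zeroing one set when the state is $\mathbf x_i$ gives the same readings as imitating $\mathbf x_i$ on the other when the state is $\mathbf 0$. ∎

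**Theorem 4.2 (Necessary rate).** Let $\mathfrak F$ consist of all sets of at most $b\ge1$ rows, and suppose that a certified resilient estimator exists.

(a) If $A\mathbf z=\lambda\mathbf z$ with $\lambda$ real, $|\lambda|\ge1$ and $N=\|H\mathbf z\|_0>b$, then
$$T\log|\lambda|\le\Gamma(N-b,b)+\tfrac12\big(1+\log(N+1)\big).\tag{12}$$

(b) If $\Delta=0$ and $mT>b$, then $Th\le(2+o(1))\,\Gamma(mT-b,b)$. The term $o(1)$ does not depend on $A$ or $C$, and tends to zero as $J\to0$ with $mT,b,\beta$ fixed.

*Proof.* Let $\mathcal N$ be the support of $H\mathbf z$ in (a), and the set of all rows in (b). Put $N=|\mathcal N|$, $g=N-b$ and $\beta'=\max\{\beta-\Delta,\beta-gJ/b\}$. We compare two noise-free situations. In both, all readings are zero, the flags are independent given the supports, and safe readings pass with probability $p$.

- Under $\mathbb P_1$ the state is zero. In each window the attacker takes a fresh uniform $b$-subset of $\mathcal N$, whose readings pass with probability $\beta'$. This scenario is admissible.
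- Under $\mathbb P_0$ the state is $\pm A^i\mathbf x_0$, with outputs supported in $\mathcal N$. The attacker zeroes all of $\mathcal N$, whose readings pass with probability $\beta$.

The law of the data under $\mathbb P_0$ does not depend on the initial state. Adding (7) for the two signs gives
$$\sup_i\mathbb E_0\big[(A^i\mathbf x_0)^\top P_i^{-1}A^i\mathbf x_0\big]<\infty.\tag{13}$$
Let $Q_1$ and $Q_0$ be the laws of the number $S$ of passed readings of $\mathcal N$ in one window. By exchangeability, the two laws of the data up to time $i=lT-1$ have Bhattacharyya coefficient $\mathsf B(Q_1,Q_0)^l$ and relative entropy $l\,\mathsf D(Q_0\|Q_1)$.

(a) Take $\mathbf x_0$ parallel to $\mathbf z$. Then (13) gives $\mathbb E_0\|P_i\|^{-1}=O(|\lambda|^{-2i})$, while (8) gives $\mathbb E_1\|P_i\|=O(1)$. By Cauchy–Schwarz, $\mathsf B(Q_1,Q_0)^l=O(|\lambda|^{-lT})$. Therefore $T\log|\lambda|\le-\log\mathsf B(Q_1,Q_0)$.

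Let $\psi(\eta)=\log\mathbb E_1e^{-\eta S}+\log\mathbb E_0e^{\eta S}$. We have $\psi'(0)\le0$ and $\psi'(\infty)\ge b$, so $\psi'(\eta)=0$ for some $\eta\ge0$. Either $\beta'=\beta-\Delta$ and $\psi(\eta)=-2\Gamma_\eta$, or we may take $\eta=0$. In both cases $-\psi(\eta)/2\le\Gamma(g,b)$.

The tilted laws $\tilde Q_1\propto e^{-\eta S}Q_1$ and $\tilde Q_0\propto e^{\eta S}Q_0$ satisfy
$$\mathsf B(Q_1,Q_0)=e^{\psi(\eta)/2}\,\mathsf B(\tilde Q_1,\tilde Q_0).$$
They have the same mean $N\pi$, with $0<\pi<1$. The law $\tilde Q_1$ is that of a sum of $N$ independent Bernoulli variables, so its variance is at most $N\pi(1-\pi)$. The law $\tilde Q_0$ is binomial, so the method of types and the bound $\mathsf D\le\chi^2$ give
$$-\log\tilde Q_0(S)\le\log(N+1)+\frac{(S-N\pi)^2}{N\pi(1-\pi)}.$$
Consequently,
$$-2\log\mathsf B(\tilde Q_1,\tilde Q_0)\le\mathsf D(\tilde Q_1\|\tilde Q_0)\le\mathbb E_{\tilde Q_1}[-\log\tilde Q_0(S)]\le\log(N+1)+1,$$
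which proves (12).

(b) Let the columns of $U$ be an orthonormal basis of $\mathcal U$, and put $Y_i=(A^iU)^\top P_i^{-1}A^iU$. By (13), $\mathbb E_0\operatorname{tr}Y_i=O(1)$. Since $U^\top P_i^{-1}U\succeq(U^\top P_iU)^{-1}$,
$$\operatorname{tr}Y_i\ge\log\det Y_i\ge2ih-\log\det(I+P_i).$$
Combining this with the variational inequality for relative entropy yields
$$2ih-O(1)\le\mathbb E_0\log\det(I+P_i)\le l\,\mathsf D(Q_0\|Q_1)+\log\mathbb E_1\det(I+P_i).$$
By (8), $2Th\le\mathsf D(Q_0\|Q_1)$.

Write $v=N\beta(1-\beta)$. Then $Q_1/Q_0=1+gJ(S-N\beta)/v+O(J^2)$, so $\mathsf D(Q_0\|Q_1)\sim g^2J^2/(2v)$. The function $2\Gamma_\eta=gJ\eta-v\eta^2+O(J\eta^2+\eta^3)$ is concave in $\eta$, so $\Gamma(g,b)\sim g^2J^2/(8v)$. The claim follows. ∎

**Remark 4.3.** Suppose that $\dim\mathcal U=1$, that $\bar m>k\ge1$ sensors see this mode, and that any $kT$ readings per window may be attacked. Then $\Gamma(g,b)=T\,\Gamma(\bar m-k,k)$. If $h>\Gamma(\bar m-k,k)$, part (a) excludes certified resilience for large $T$. If $h<\Gamma(\bar m-k,k)$, Corollary 5.6 achieves it for every $T$.

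**Theorem 4.4 (Unavoidable error).** Let $n=1$, $A=1$ and $C=(1,\dots,1)^\top$. Let $m$ be even, $m/2\le k<m$ and $g=m-k$. For every estimator there are moving $k$-attacks and arbitrarily late times $i$ such that
$$(\mathbb E\,\tilde x_i^2)^{1/2}\ge\frac{\varepsilon}{\sqrt2}\left(\frac{\beta(1-\beta)\,m}{16\,g^2J^2}-2\right).\tag{14}$$

*Proof.* Put $\delta=J^2/(\beta(1-\beta))$ and $l=\lfloor m/(16g^2\delta)\rfloor$. We may assume $l\ge2$. After resting at zero until some time $i_0$, the state follows $x_{i_0+t}=\pm\varepsilon t$. Half of the sensors report $\varepsilon t$ and the others report $-\varepsilon t$. At each step, the safe set is a fresh uniform $g$-subset of the correct half. Safe and attacked readings pass independently with probabilities $p$ and $\beta$.

Compare the flags of one step with independent Bernoulli$(\beta)$ flags. If $\mathcal S,\mathcal S'$ are independent copies of the safe set, the likelihood ratio has second moment
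$$\mathbb E(1+\delta)^{|\mathcal S\cap\mathcal S'|}\le(1+2g\delta/m)^g,$$
because any $t$ given sensors all lie in $\mathcal S'$ with probability at most $(2g/m)^t$. The relative entropy per step is therefore at most $2g^2\delta/m$.

By Pinsker's inequality, over $l$ steps each scenario is within total variation $1/4$ of this reference law. The two scenarios are thus within $1/2$ of each other, so their mean-square errors at $t=l-1$ sum to at least $\varepsilon^2(l-1)^2$. ∎

Theorems 4.2 and 4.4 use the attacker's freedom to report the true value on a sensor that it controls.

**Remark 4.5.** An $\ell_1$ decoder whose weights are a nonnegative function of the flag cannot reach the limit (11). Take a constant scalar state, identical sensors, and independent flags with pass probabilities $p$ and $\beta$. The mean weight of an attacked reading is at least $\beta/p$ times that of a safe one. If $k\beta>(m-k)p$ and the attacked sensors report a common false value, the decoder returns that value with probability tending to one as the horizon grows.

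## 5. Resilient State Recovery

### 5.1 The Signed-Weight Filter

Fix $\eta>0$ and $0<\gamma\le1/2$, and put $\mu_i=\max\{\varepsilon,Re^{-\gamma i}\}$. The proofs use only the following consequences of (5):
$$\|\mathbf x_0\|\le\mu_0,\quad\|\mathbf w_i\|\le\mu_i,\quad|e_{i,j}|\le\mu_i\text{ for safe }(i,j),\quad e^{-\gamma}\mu_i\le\mu_{i+1}\le\mu_i.\tag{15}$$
Let $L=e^\eta$ and $\tau_i=m(L-1)\mu_i^2/\gamma$. The filter stores $(\hat{\mathbf x},P,s)$, initialized to $(\mathbf 0,\mu_0^2I,1)$. A superscript $+$ marks the value after one update.

**Correction.** At time $i$, for $j=1,\dots,m$ in turn, put $\mathbf c=\mathbf c_j$ and $r=y_{i,j}-\mathbf c^\top\hat{\mathbf x}$, and compute
$$\ell=e^{\eta q_{i,j}-\Lambda_\beta(\eta)},\qquad\nu=\mathbf c^\top P\mathbf c+\frac{r^2}{s},\qquad\omega=\frac{\ell-1}{\nu+\tau_i},\qquad\kappa=\frac{\omega}{1+\omega\,\mathbf c^\top P\mathbf c}.$$
Then set
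$$\hat{\mathbf x}^+=\hat{\mathbf x}+\kappa rP\mathbf c,\qquad P^+=P-\kappa P\mathbf c\mathbf c^\top P,\qquad s^+=s+\kappa r^2.\tag{16}$$

**Prediction.** After the $m$ corrections, set
$$\hat{\mathbf x}^+=A\hat{\mathbf x},\qquad P^+=\frac{APA^\top+(\mu_i^2/\gamma)I}{1-\gamma},\qquad s^+=(1-\gamma)s+\gamma.\tag{17}$$

The output $(\hat{\mathbf x}_i,P_i)$ is the value held before the corrections at time $i$, and other quantities are indexed in the same way. The filter stores $O(n^2)$ numbers and uses $O(mn^2+n^3)$ operations per step, whatever the budget and window length.

Equation (16) is the Kalman update with measurement precision $\omega$, which is negative when the reading is suspected. The analysis tracks two quantities that involve the true state:
$$V=s+\tilde{\mathbf x}^\top P^{-1}\tilde{\mathbf x},\qquad X=P+\frac{\tilde{\mathbf x}\tilde{\mathbf x}^\top}{s}.$$
They control the error through
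$$\|\tilde{\mathbf x}\|^2\le s\|X\|\le V\|X\|.\tag{18}$$

**Lemma 5.1 (One correction).** Let $P\succ0$, $s>0$ and $\xi=e_{i,j}$. Define the $\mathcal F_{i,j}$-measurable quantities
$$\zeta=\frac{\xi^2}{\nu+\tau_i},\qquad\mathbf a=\frac{X\mathbf c-\xi\tilde{\mathbf x}/s}{\sqrt{\nu+\tau_i}}.$$
Then (16) is well defined, $\zeta\le V$, $\mathbf a\mathbf a^\top\preceq X$, and
$$P^+\succ0,\qquad s^+\ge s/L,\qquad X/L\preceq X^+\preceq LX,\tag{19}$$
$$V^+=V+(\ell-1)\zeta,\qquad X^+\preceq X-(1-1/\ell)\,\mathbf a\mathbf a^\top,\tag{20}$$
$$(\mathbf c^\top\mathbf a)^2\ge\mathbf c^\top X\mathbf c-\xi^2/s-\tau_i.\tag{21}$$

*Proof.* We have $\ell\in[1/L,L]$. Both $1+\omega\,\mathbf c^\top P\mathbf c$ and $\ell'=1+\omega\nu$ lie between $1$ and $\ell$, so (16) is well defined.

Completing the square shows that (16) adds $\omega(y_{i,j}-\mathbf c^\top\mathbf z)^2$ to the cost $s+(\mathbf z-\hat{\mathbf x})^\top P^{-1}(\mathbf z-\hat{\mathbf x})$. As a quadratic form in $(\mathbf z-\mathbf x_i,1)$, this cost has matrix $G\succ0$, where
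$$G=\begin{bmatrix}P^{-1}&-P^{-1}\tilde{\mathbf x}\\-\tilde{\mathbf x}^\top P^{-1}&V\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}X&\tilde{\mathbf x}/s\\\tilde{\mathbf x}^\top/s&1/s\end{bmatrix}.$$
Thus $G^+=G+\omega\mathbf v\mathbf v^\top$ with $\mathbf v=(\mathbf c,-\xi)$. Its last diagonal entry gives the formula for $V^+$.

Since $r=\xi-\mathbf c^\top\tilde{\mathbf x}$, we have $\mathbf v^\top G^{-1}\mathbf v=\nu$, and hence $\mathbf v\mathbf v^\top\preceq\nu G$. This has three consequences. First, $G/L\preceq G^+\preceq LG$, which gives (19). Second, its last diagonal entry gives $\zeta\le V$. Third, multiplying by $G^{-1}$ on both sides and taking the upper left block gives $\mathbf a\mathbf a^\top\preceq X$.

The Sherman–Morrison formula yields $X^+=X-\frac{\ell-1}{\ell'}\mathbf a\mathbf a^\top$. For either sign of $\ell-1$ we have $(\ell-1)/\ell'\ge(\ell-1)/\ell$, which completes (20).

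Finally, let $t=\mathbf c^\top(X\mathbf c-\xi\tilde{\mathbf x}/s)$. Then $2t-\nu=\mathbf c^\top X\mathbf c-\xi^2/s$ and $t^2/(\nu+\tau_i)\ge2t-\nu-\tau_i$. This is (21). ∎

**Lemma 5.2 (One prediction).** The update (17) satisfies $V^+\le(1-\gamma)V+2\gamma$ and
$$\frac{s}{s+2\gamma}AXA^\top\preceq X^+\preceq\frac{AXA^\top+(2\mu_i^2/\gamma)I}{1-\gamma}.\tag{22}$$

*Proof.* We have $\tilde{\mathbf x}^+=A\tilde{\mathbf x}-\mathbf w_i$. The first inequality in (1) gives $V^+\le(1-\gamma)(V+\gamma)+\gamma$. The second, applied with denominators $(1-\gamma)s$ and $\gamma$, gives the upper bound in (22).

For the lower bound, use $P^+\succeq APA^\top+\mathbf w_i\mathbf w_i^\top/\gamma$ and apply (1) to $\tilde{\mathbf x}^++\mathbf w_i$. This gives $X^+\succeq APA^\top+A\tilde{\mathbf x}\tilde{\mathbf x}^\top A^\top/(s^++\gamma)$, and $s^++\gamma\le s+2\gamma$. ∎

**Theorem 5.3 (Validity of the ellipsoid).** For every plant and every scenario, admissible or not,
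$$\mathbb E\big[\tilde{\mathbf x}_i^\top P_i^{-1}\tilde{\mathbf x}_i\big]\le\mathbb EV_i\le3\qquad\text{for all }i.$$

*Proof.* An attacked reading passes with probability at most $\beta$, so $\mathbb E[\ell\mid\mathcal F_{i,j}]\le1$. By (20), it does not increase $V$ in conditional mean. A safe reading increases $V$ by at most $(L-1)\mu_i^2/\tau_i=\gamma/m$. With Lemma 5.2, this gives $\mathbb EV_{i+1}\le(1-\gamma)\mathbb EV_i+3\gamma$. Since $V_0\le2$, the claim follows. ∎

Of the conditions in (6), this proof uses only the upper bound $\beta$.

### 5.2 Resilient Recovery under the Rate Condition

Put
$$u=e^{\Lambda_{\beta-\Delta}(-\eta)+\Lambda_\beta(\eta)},\qquad d=e^{\Lambda_p(-\eta)+\Lambda_\beta(\eta)},\qquad\text{so that}\quad d^gu^b=e^{-2\Gamma_\eta}.$$
By (6), $\mathbb E[1/\ell\mid\mathcal F_{i,j}]$ is at most $u$ on attacked readings and at most $d$ on safe ones. By (2), $u\ge1$.

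**Lemma 5.4 (Joint drift).** Let $\Phi>0$ and $\vartheta\in[0,1]$ be $\mathcal F_{i,j}$-measurable. Suppose that the correction at $(i,j)$ gives $0<\Phi^+\le(1-\vartheta+\vartheta/\ell)\Phi$. Then $W=(1+V)\Phi$ satisfies $\mathbb E[W^+\mid\mathcal F_{i,j}]\le fW$, where
$$f=\begin{cases}u&\text{if the reading is attacked},\\e^{\gamma/m}(1-\vartheta+\vartheta d)&\text{if it is safe}.\end{cases}\tag{23}$$

*Proof.* For a safe reading, $1+V^+\le e^{\gamma/m}(1+V)$ on every path, and the claim follows. For an attacked reading, put $\rho=\zeta/(1+V)\in[0,1]$. Then
$$W^+/W\le(1-\rho+\rho\ell)(1-\vartheta+\vartheta/\ell).$$
The right side is a convex combination of $1$, $\ell$ and $1/\ell$ with $\mathcal F_{i,j}$-measurable coefficients. Each of the three has conditional mean at most $u$. ∎

**Theorem 5.5 (Resilient recovery with a weak prior).** Suppose that all eigenvalues of $A$ have modulus at least one. Let $\mathfrak F$ have budget $b$ and margin $g$, and assume
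$$Th<\Gamma(g,b).\tag{24}$$
Choose $\eta$ with $\Gamma_\eta>Th$, and choose $0<\gamma\le\min\{1/2,(\Gamma_\eta-Th)/(6nT)\}$. Then there is a constant $K$, independent of $R$, $\varepsilon$ and the scenario, such that in every admissible scenario
$$\mathbb E\|\tilde{\mathbf x}_i\|^2\le K\mu_i^2,\qquad\mathbb E\det(I+P_i/\mu_i^2)\le K\qquad\text{for all }i.\tag{25}$$

*Proof.* Since $\Gamma_\eta>0$ and $u\ge1$, we have $g\ge1$ and $d<1$. The constants $K_1,K_2,K_3$ below are independent of $R$, $\varepsilon$ and the scenario.

*The potential.* The series $M=\sum_{t\ge0}(1-\gamma)^tA^{-t}(A^{-t})^\top$ converges. It satisfies $M\succeq I$ and $AMA^\top\succeq(1-\gamma)M$. During step $i$, define
$$Z=X+\gamma^{-2}\mu_i^2M,\qquad\Phi=\det(Z/\mu_i^2),\qquad W=(1+V)\Phi.$$
Then $\Phi\ge\det(I+X/\mu_i^2)$, which is at least both $\det(I+P/\mu_i^2)$ and $\|X\|/\mu_i^2$. By (18), it suffices to bound $\mathbb EW_i$.

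By (20) and the matrix determinant lemma, Lemma 5.4 applies to each correction with $\vartheta=\mathbf a^\top Z^{-1}\mathbf a\in[0,1]$. For a prediction, (22) gives
$$Z^+\preceq\frac{AXA^\top+(1+\gamma)\gamma^{-2}\mu_i^2M}{1-\gamma}\preceq\frac{1+\gamma}{(1-\gamma)^2}AZA^\top\preceq e^{5\gamma}AZA^\top.$$
We also have $|\det A|=e^h$, $\mu_i^2\le e^{2\gamma}\mu_{i+1}^2$ and $1+V^+\le e^{2\gamma}(1+V)$. A prediction therefore multiplies $W$ by at most $e^{2h+(7n+2)\gamma}$.

Over any initial part of a window, the product of these factors and those in (23) is at most
$$F=u^be^{2Th+(7n+3)T\gamma}.$$

*Contraction when $X$ is large.* By (17) and (19), $s\ge\gamma L^{-m}$ at all times. Consider a window that starts at $i_0$. By (19) and (22), throughout step $i_0+t$ of that window,
$$X\succeq(3L^{2m})^{-T}A^tX_{i_0}(A^t)^\top.\tag{26}$$

For each $\mathcal T\in\mathfrak F$, the $g$-th largest modulus of an entry of $H_{\mathcal T^c}\mathbf z$ is continuous and positive on the unit sphere. These finitely many functions have a common lower bound $\delta>0$. Take $\mathbf z$ to be a leading unit eigenvector of $X_{i_0}$. However the attacker completes the window, (26) shows that at least $g$ safe readings have
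$$\mathbf c^\top X\mathbf c\ge(3L^{2m})^{-T}\delta^2\|X_{i_0}\|.$$
At these readings, Cauchy–Schwarz and (21) give
$$\vartheta\ge\frac{(\mathbf c^\top\mathbf a)^2}{\mathbf c^\top Z\mathbf c}\ge\frac{\mathbf c^\top X\mathbf c-K_1\mu_{i_0}^2}{\mathbf c^\top X\mathbf c+K_1\mu_{i_0}^2}$$
for a constant $K_1$.

Hence there is $K_2$ such that $\|X_{i_0}\|\ge K_2\mu_{i_0}^2$ forces $\vartheta\ge1-d\gamma/m$ at $g$ safe readings. At each of them $1-\vartheta+\vartheta d\le de^{\gamma/m}$. Since $g\le mT$, the product of all factors over the window is then, on every path, at most
$$Fd^ge^{T\gamma}=e^{-2(\Gamma_\eta-Th)+(7n+4)T\gamma}\le e^{-T\gamma}.$$

*Conclusion.* If instead $\|X_{i_0}\|<K_2\mu_{i_0}^2$, then $\Phi_{i_0}\le K_3=\det(K_2I+\gamma^{-2}M)$. Which case occurs is determined at the start of the window. Thus (3) and Theorem 5.3 yield
$$\mathbb EW_{i_0+T}\le e^{-T\gamma}\,\mathbb EW_{i_0}+FK_3\,\mathbb E(1+V_{i_0})\le e^{-T\gamma}\,\mathbb EW_{i_0}+4FK_3.$$
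Since $W_0\le3\det(2I+\gamma^{-2}M)$, the mean of $W$ is bounded at the starts of windows. Inside a window it grows by a factor of at most $F$. ∎

**Corollary 5.6 (General plants and feedback).** For any $A$, condition (24) yields a certified resilient estimator with $O(n^2)$ memory and $O(mn^2+n^3)$ operations per step. It satisfies (25) for some $\gamma>0$. If the plant has an input matrix $B$ with $(A,B)$ stabilizable, linear feedback from this estimate keeps $\mathbb E\|\mathbf x_i\|^2$ bounded in every admissible scenario.

*Proof.* Split the state into its components in $\mathcal U$ and in the stable subspace. For small $\gamma$, the stable component is bounded by a constant times $\mu_i$. Estimate it by zero, assign it the block $\mu_i^2I$ of $P_i$, and count its contribution to the readings as noise. The component in $\mathcal U$ then satisfies (15) with $\mu_i$ multiplied by a constant, and $g,b,h$ are unchanged. Apply Theorems 5.3 and 5.5 to it.

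With an input, subtract the known forced response from the state and the readings. What remains is a scenario for (4), so the error bound persists. A stabilizing gain then gives a stable system driven by an error that is bounded in mean square. ∎

**Corollary 5.7 (A weak prior tolerates the same attacks as a perfect one).** Let $h=0$, $\Delta=0$ and $\varepsilon>0$, and consider moving $k$-attacks. For every $J>0$, the following are equivalent:

1. Condition (11) holds.
2. The filter of Corollary 5.6, suitably tuned, has bounded mean-square error.
3. Some estimator that is also told the supports has bounded mean-square error.

*Proof.* If (11) holds, Lemma 3.5 provides $T$ with $g\ge1$ and $\Gamma(g,kT)>0$, so Corollary 5.6 applies. The second statement implies the third, and the third implies the first by Theorem 4.1. ∎

### 5.3 Estimation Error and the Advantage of the Prior

The constant $K$ obtained above may be exponential in the dimensions. For orthogonal dynamics, replacing the determinant by the trace gives a polynomial bound.

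**Theorem 5.8 (Explicit error bound).** There are universal constants $c_0,K_0>0$ with the following property. Let $A$ be orthogonal, $\|\mathbf c_j\|\le1$ and $\Delta=0$. Suppose that $H_{\mathcal T^c}^\top H_{\mathcal T^c}\succeq\underline\sigma^2I\succ0$ for all $\mathcal T\in\mathfrak F$. Put
$$\chi=\min\{1,J\underline\sigma^2\},\qquad\eta=\frac{c_0\chi}{mT},\qquad\gamma=\frac{c_0^2\chi^2}{mT^2}.$$
Then, in every admissible scenario,
$$\big(\mathbb E\|\tilde{\mathbf x}_i\|^2\big)^{1/2}\le K_0\,\frac{\sqrt n\,mT^2}{\chi^2}\,\max\{\varepsilon,Re^{-\gamma i}\}.\tag{27}$$

*Proof.* Take $c_0\le1/2$. Then $T\gamma=mT\eta^2\le1/4$ and $L^{mT}\le e$. Also $\eta\le J$, because $\underline\sigma^2\le mT$. By (2), $u\le e^{\eta^2/4}$ and $d\le e^{-3\eta J/4}\le1-\eta J/2$.

Put $\Psi=\operatorname{tr}X+n\mu_i^2/\gamma^2$, $\Phi=\Psi/\mu_i^2$ and $W=(1+V)\Phi$. By (20), Lemma 5.4 applies with $\vartheta=\|\mathbf a\|^2/\Psi$. By (22), a prediction multiplies $\Psi$ by at most $e^{4\gamma}$ and $W$ by at most $e^{8\gamma}$. The product of the factors over a window is therefore at most
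$$\exp\Big(10T\gamma-\frac{\eta J}{2}\sum_{\text{safe}}\vartheta\Big).\tag{28}$$

Next, $s_{i+1}\ge\alpha s_i+\gamma$ with $\alpha=(1-\gamma)L^{-m}$, and $\gamma\le1-\alpha\le\gamma+m\eta\le1/T$. By induction $s_i\ge\gamma/(1-\alpha)\ge T\gamma$, so $s\ge T\gamma/e$ at all times. In a window starting at $i_0$, (19) and (22) now give
$$X\succeq e^{-7}A^tX_{i_0}(A^t)^\top,\qquad\Psi\le e^2\Psi_{i_0}.$$
At a safe reading, $\xi^2/s+\tau_i\le4\mu_{i_0}^2/(T\gamma)$. Summing (21) and using $m\gamma\le c_0^2\underline\sigma^2$, we obtain
$$\sum_{\text{safe}}\|\mathbf a\|^2\ge\underline\sigma^2\Big(e^{-7}\operatorname{tr}X_{i_0}-4c_0^2\mu_{i_0}^2/\gamma^2\Big).$$

Suppose that $\operatorname{tr}X_{i_0}\ge n\mu_{i_0}^2/\gamma^2$. Then $\Psi_{i_0}\le2\operatorname{tr}X_{i_0}$, and for small $c_0$ it follows that $\sum_{\text{safe}}\vartheta\ge e^{-11}\underline\sigma^2$. Since $\eta J\underline\sigma^2\ge T\gamma/c_0$, the quantity (28) is at most $e^{-T\gamma}$ once $c_0\le e^{-11}/22$.

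Otherwise $W_{i_0}\le2n(1+V_{i_0})/\gamma^2$. By (3) and Theorem 5.3,
$$\mathbb EW_{i_0+T}\le e^{-T\gamma}\,\mathbb EW_{i_0}+\big(e^{10T\gamma}-e^{-T\gamma}\big)\,8n/\gamma^2.$$
Since $T\gamma\le1/4$ and $W_0=O(n/\gamma^2)$, we get $\mathbb EW_i=O(n/\gamma^2)$ for all $i$, with a universal constant. Now (18) gives (27). ∎

**Remark 5.9.** For the integrator of Theorem 4.4, $T=1$ and $\underline\sigma^2=g$. When $gJ\le1$, the steady-state bound (27) is $K_0\varepsilon m/(gJ)^2$. For fixed $\beta$ and large $m/(gJ)^2$, it matches (14) up to a constant factor. In this regime the filter is order-optimal among all estimators, jointly in $m$, $k$ and $J$.

## 6. Application to Sensor Counts

Suppose that every $n$ rows of $C$ are linearly independent, as holds for generic sensors. With $T=1$, the moving $k$-attack has margin $g=m-n-k+1$. By (10), Corollary 5.6 applies to every plant with entropy $h$ as soon as
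$$gJ>k\Delta+\sqrt{2h(g+k)}.\tag{29}$$
For $h=\Delta=0$, this reads $m\ge n+k$.

The table gives the least $m$ satisfying (29) for $n=10$ states and $k=30$ attacked sensors. The entries are evaluations of this inequality, not simulation results.

| Prior | $h=0$ | $h=0.1$ | $h=1$ |
|---|---|---|---|
| $p=0.9,\ \beta=0.1,\ \Delta=0$ | 40 | 43 | 51 |
| $p=0.9,\ \beta=0.1,\ \Delta=0.1$ | 43 | 47 | 55 |
| $p=0.6,\ \beta=0.4,\ \Delta=0$ | 40 | 55 | 111 |

For comparison, take $A=\lambda I$ with $\lambda\ge1$ and $\varepsilon>0$. Theorem 4.1 requires 40 sensors with a perfect detector and 70 with none. The second row assumes only that both conditional error probabilities are at most $10\%$. In the last entry, the prior is too weak for the instability, and (29) asks for more than $n+2k$ sensors.

## 7. Conclusion

A noisy support prior can be used recursively, at the cost of a Kalman filter, against attackers who move and react to alarms. The signed weights keep the error ellipsoid valid under the detector model (6), and the error is bounded in mean square when $Th<\Gamma(g,b)$. For plants with $h=0$ and a known miss probability, any advantage over chance halves the number of sensor losses that the plant must tolerate.

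Several questions remain. With more than one non-decaying mode, Theorem 4.2(b) leaves a factor of two even for weak priors, and it counts all safe readings where (24) counts only the margin. That theorem also concerns certified estimators, so an estimator without an ellipsoid may tolerate more instability. Lemma 3.5 gives no bound on the window length used to tune the filter. Finally, the polynomial error bound is proved only for orthogonal dynamics, and nonlinear plants are not treated.
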